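\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\Ppos}{\mathcal P}
\newcommand{\Npos}{\mathcal N}
\newcommand{\EXP}{\textnormal{EXPTIME}}

\title{LCTR is EXPTIME-complete in five dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $d$-dimensional LCTR, two players alternately delete the first slice of a $d$-dimensional Young diagram, in a coordinate direction of their choice. For $d=2$, Gottlieb, Krnc and Muršič computed Sprague-Grundy values in logarithmic time, and they asked whether a fast algorithm exists in higher dimensions. We show that for every fixed $d\ge5$ there is none. When the diagram is given by its corners, written in binary, deciding the winner is \EXP-complete under both normal and misère play.

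In six dimensions the problem stays \EXP-complete on the translates of one fixed finite configuration of corners. It then has no algorithm running in time $O(n^\varepsilon)$ on diagrams with $n$ boxes, for some $\varepsilon>0$. Moreover, every Turing machine is simulated by the translates of a suitable configuration. We do not settle dimensions three and four.
\end{abstract}

\section{Introduction and background}

Young diagrams serve as boards for a growing number of impartial games \cite{CRIM,GIK,chess}. One of the simplest is LCTR, where a move deletes the left column or the top row. Gottlieb, Krnc and Muršič \cite{GKM} solved it, together with the game Downright, whose outcomes are those of misère LCTR. In both games, mirroring the opponent reduces any position to a small one at the end of the main diagonal. The Sprague-Grundy value of a diagram with $n$ boxes can therefore be found in $O(\log n)$ arithmetic operations.

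The same paper defines LCTR in dimension $d$, where a position is a finite set of corners, and asks whether it too has a fast algorithm. There are reasons to expect one. A player never has more than $d$ options, the moves commute, and on a single box-shaped diagram Downright is decided by parity. Mirroring also remains available.

We answer the question in the negative for every fixed $d\ge5$. With the corners written in binary, deciding the winner of LCTR or Downright is \EXP-complete (Theorem~\ref{thm:five}). Since $\mathrm P\ne\EXP$, the absence of a polynomial algorithm is unconditional, and it extends to Sprague-Grundy values. For $d=6$ we prove more. For each Turing machine there is a finite configuration of corners whose translates display the whole computation in their outcomes (Theorem~\ref{thm:six}). Hence the problem is \EXP-complete for one fixed configuration, where the input is just six integers, and the planar bound $O(\log n)$ gives way to a lower bound that is a power of $n$ (Corollary~\ref{cor:six}).

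To our knowledge, no hardness result for LCTR in a fixed dimension was known. When the dimension is part of the input, Downright with corners in $\{1,2\}^d$ is the PSPACE-complete game Demi-Quantum Boolean Nim of Burke, Ferland and Teng \cite{BFT}. In fixed dimension, Larsson and Wästlund \cite{LW} and Fink \cite{Fink} simulated cellular automata by vector subtraction games, and Gurvich and Vyalyi \cite{GV} obtained an exponential lower bound for such a game. In those constructions the moves are designed to be the wires of a circuit. In LCTR the moves are the unit vectors, and only the end of the game can be designed. The closest result for unit vectors is due to Parfenov and Vyalyi \cite{PV}. They prove PP-hardness in dimension three, with boundary values described by a Boolean circuit, which in general amounts to exponentially many corners.

Our proof turns mirroring into a means of enforcement. We project four coordinates along their diagonal, a reduction of the kind used for percolation games in \cite{HMM}. The moves then become steps in the body-centred cubic lattice, and every line parallel to an axis supports a mirroring strategy. From such lines we build walls around a closed track, so that a player who leaves the track loses. A fifth coordinate, of which only three values are used, lets the track turn and branch. The walls maintain themselves, so polynomially many corners keep a circuit running for exponentially many steps. The use of lower layers to disable positions outside a circuit follows Fink \cite{Fink}. Storing a computation in a recurrence with a long delay is as in \cite{PV}, and running one machine on all inputs is as in \cite{GV}.

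Section~\ref{sec:pre} fixes notation. Section~\ref{sec:arena} states the conditions under which play is confined to a track, and Section~\ref{sec:build} constructs tracks for arbitrary circuits. Sections~\ref{sec:five} and~\ref{sec:six} treat dimensions five and six. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:pre}

A position is a $\Ppos$-position if the player to move loses, and an $\Npos$-position otherwise. We write $\NN=\{0,1,\dots\}$. Completeness refers to polynomial-time many-one reductions. Distances are measured in the maximum norm.

\subsection{Multidimensional LCTR and Downright}

A position of $d$-dimensional LCTR is a finite set $S$ of pairwise incomparable vectors with positive integer coordinates, called \emph{corners}. The boxes of its diagram are the positive vectors lying below some corner. \emph{Move $i$} subtracts $e_i$ from every corner and discards the corners that acquire a zero coordinate. The player who empties $S$ wins. In \emph{Downright}, emptying $S$ is forbidden and a player without a move loses. A nonempty position has the same outcome in Downright as in misère LCTR \cite{GKM}.

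It is more convenient to move a token than to move the corners. A \emph{filter} is a set $I=F+\NN^d$ with $F\subset\Z^d$ finite. A token at $x\in I$ represents the corners
\[
\{x-g+(1,\dots,1) : g \text{ minimal in } I,\ g\le x\},
\]
and move $i$ takes it to $x-e_i$. Leaving $I$ wins in LCTR and is forbidden in Downright. Thus the positions in one filter are the translates of one configuration of corners, with the nonpositive corners discarded.

The \emph{level} of $x$ is $|x|=\sum x_i$. For $W\subseteq\Z^d$, the sets $W_n$, $W_{>n}$ and $W_{\ge n}$ are defined by the corresponding restrictions on the level. The next lemma prescribes the outcomes on one level, for both games at once.

\begin{lemma}\label{lem:initial}
Let $W^+$ be a filter, let $W=\bigcap_i(W^++e_i)$, and let $A\subseteq W_n$. Every $x\in W_{>n}$ has the same outcome in Downright on $W_{>n}\cup A$ as in LCTR on $W^+_{\ge n}\setminus A$.
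\end{lemma}

\begin{proof}
Both sets are filters. We use induction on $|x|$. A move from $x$ leads to some $y\in W^+_{\ge n}$. If $y\in A$, the move wins in both games. If $y\in W_{>n}$, the induction hypothesis applies. Otherwise the move is forbidden in Downright. In LCTR it loses, because $y\notin W$ or $|y|=n$, so the opponent can leave the filter.
\end{proof}

From now on we study Downright on $W_{>n}\cup A$. Suppose that $d$ is fixed, that membership in $A$ can be tested in polynomial time, and that $n-|g|$ is bounded above by a polynomial for every minimal $g\in W^+$. Then the minimal elements of both filters can be listed in polynomial time from those of $W^+$. Indeed, each minimal element of $W$ is a coordinatewise maximum of $d$ vectors $g+e_i$, and any further minimal element has level $n$ or $n+1$.

\subsection{Points, cells and mirroring}

We use coordinates $X,Y,Z$ in $\mathbb R^3$, and call $Z$ the \emph{height}. A \emph{point} is an element of $\Z^3$. The \emph{cell} with \emph{label} $p\in\Z^3$ is $[p]=p+[0,1]^3$, which we identify with its centre. Its eight \emph{vertices} are points. Put
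\[
m_1=(1,1,1),\quad m_2=(1,-1,-1),\quad m_3=(-1,1,-1),\quad m_4=(-1,-1,1).
\]
Points and cells together are called \emph{sites}. A position $x\in\Z^5$ is determined by its site $v=-\frac12\sum_{i\le4}x_im_i$, its \emph{layer} $z=x_5$, and its \emph{clock} $t=x_4$. We say that $x$ lies \emph{over} the pair $(v,z)$. Move $i\le4$ adds $m_i/2$ to the site, and move $5$ lowers the layer. Only layers $0,1,2$ will matter, and move $5$ is not available in layer $0$.

Moves $1,\dots,4$ lead from points to cells and from cells to points. A point and a cell are joined by such a move, in one direction or the other, exactly when the point is a vertex of the cell. The \emph{exits} of a site $v$ are the four sites $v+m_i/2$. Every permutation of $m_1,\dots,m_4$ extends to a linear symmetry of this structure, which permutes the axes up to sign. Two distinct moves add up to a unit step:
\[
\{1,2\}\colon e_X,\quad \{1,3\}\colon e_Y,\quad \{1,4\}\colon e_Z,\quad
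\{3,4\}\colon -e_X,\quad \{2,4\}\colon -e_Y,\quad \{2,3\}\colon -e_Z.
\]

A site $v$ is \emph{supported} in a set $U$ of sites if every exit of $v$ has an exit in $U$. A set is \emph{stable} if all its sites are supported in it. By the list above, each of the following conditions implies that $v$ is supported in $U$:
\begin{itemize}
\item[(S1)] $U$ contains both $v+e$ and $v-e$, for some $e\in\{e_X,e_Y,e_Z\}$;
\item[(S2)] $U$ contains $v+e_X$, $v+e_Y$ and $v+e_Z$;
\item[(S3)] $U$ contains $v-e_X$, $v+m_1$, and one of $v-e_Y$, $v-e_Z$.
\end{itemize}
Condition (S1) is mirroring: the moves are split into two pairs, and each is answered by its partner. Unions of translates of a stable set are stable. We also use the following consequence of the definition.
\begin{equation}\label{eq:touch}
\text{A site joined to a member of a stable set $U$ has an exit in $U$.}
\end{equation}

\section{Confining the game to a track}\label{sec:arena}

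Let $O$, $G$ and $C'\subseteq C$ be sets of points. We call $O$ the \emph{solid} and $C$ the \emph{core}. Define
\begin{align*}
K_1&=O\setminus C, & K_0&=\{\text{cells with a vertex in $O$ and none in $C$}\},\\
G_1&=\{\text{cells with a vertex in }G\}, & G_2&=\{\text{points at distance at most $1$ from }G\}.
\end{align*}
A set of points is \emph{clear} if its distance from $O$ is at least $2$.

\begin{definition}\label{def:arena}
These data, together with a set $T$ of sites called the \emph{track}, form an \emph{arena} if the following hold.
\begin{itemize}
\item[(A1)] The sets $K_0$, $K_1$, $G$, $C\cup G$ and $C'\cup G_2$ are stable, and every point of $K_1$ is a vertex of a cell of $K_0$.
\item[(A2)] The set $G$ is clear.
\item[(A3)] The points of $T$ lie in $(C\cap O)\setminus C'$. Every exit of such a point is in $T$ or has a vertex in $C'\cup G_2$.
\item[(A4)] Every exit of a cell of $T$ is in $T\cup K_1$, and at least one is in $K_1$.
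\end{itemize}
\end{definition}

The \emph{safe set} of an arena is the set of pairs
\[
\Pi=\bigl((C\cup G\cup K_0)\times\{0\}\bigr)\ \cup\ \bigl((K_1\cup G_1)\times\{1\}\bigr)\ \cup\ \bigl((C'\cup G_2)\times\{2\}\bigr).
\]
We regard the track as lying in layer $2$.

\begin{lemma}\label{lem:safe}
In an arena, no move joins two pairs of $\Pi$, and every move from $\Pi$ can be answered by a move into $\Pi$. Every move from the track either stays on the track or can be answered by a move into $\Pi$. The track is disjoint from $\Pi$, and no move joins it to $\Pi$.
\end{lemma}

\begin{proof}
Cells of $K_0$ have no vertex in $C\cup G$, and cells of $G_1$ have no vertex in $K_1$. In layer $2$, the set $\Pi$ contains only points. Thus no move within a layer joins two pairs of $\Pi$. Move $5$ does not do so either, since $K_1$ is disjoint from $C\cup G\cup G_2$ and $G_1$ is disjoint from $K_0$.

The sets $G_1$ and $G_2$ are unions of translates of $G$, so they are stable. Hence moves $1,\dots,4$ from $\Pi$ are answered by stability. After move $5$ from $K_1$, $G_1$ or $G_2$, statement \eqref{eq:touch} provides an answer into $K_0$, $G$ or $G_1$, respectively. After move $5$ from $C'$, the answer is move $5$ again, into $C\times\{0\}$.

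From a point of the track, move $5$ is answered by move $5$, and any other move off the track is answered into $C'\cup G_2$ by (A3) and \eqref{eq:touch}. From a cell of the track, move $5$ is answered by an exit in $K_1$. Any other move off the track reaches $K_1\times\{2\}$ and is answered by move $5$.

The track misses $\Pi$ by (A2) and (A3). An option of a track pair is on the track or has an option in $\Pi$, so it is not in $\Pi$. In particular a track pair is not an option of a pair of $\Pi$, as all such options have an option in $\Pi$.
\end{proof}

On an actual board $W$, some of these answers may fail to be \emph{legal}, that is, they may leave $W$. We allow for this as follows. A set $\Sigma\subseteq W_{\ge n}$ is a \emph{refuge} if no move joins two of its positions and every move from $\Sigma$ into $W_{>n}$ can be answered by a move into $\Sigma$. A position $x\in W_{\ge n}$ over the track is \emph{protected} if
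\begin{itemize}
\item every legal move from $x$ off the track has a legal answer over $\Pi$, and
\item within two moves of $x$, forwards or backwards, $\Sigma$ consists precisely of the positions of $W_{\ge n}$ over $\Pi$.
\end{itemize}

\begin{lemma}\label{lem:confine}
Let $\Sigma$ be a refuge, let $A'$ be a set of protected positions of level $n$, and put $A=\Sigma_n\cup A'$. In Downright on $W_{>n}\cup A$, all of $\Sigma$ consists of $\Ppos$-positions. From a protected position of level greater than $n$, every move off the track is forbidden or losing.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:safe}, no move leads from $\Sigma$ into $A$. So the second player can always return to $\Sigma$, and wins. Suppose a legal move off the track leads from a protected position to $y$. If $|y|>n$, then $y$ has an option in $\Sigma$. If $|y|=n$, then $y$ is neither over the track nor over $\Pi$, so $y\notin A$ and the move is forbidden.
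\end{proof}

On the track, the player who moves at points is called \emph{Left}, and the player who moves at cells is called \emph{Right}.

\section{Building circuits}\label{sec:build}

\subsection{Beams and forks}

The \emph{standard beam} has solid $\Z\times\{0,1\}^2$ and core $\Z\times\{0\}^2$. Its track consists of the core and the cells $[k,0,0]$. Along it Left plays move $1$ and Right plays move $2$. Permuting the moves and translating gives \emph{beams of type $(i,j)$}, along which Left plays $i$ and Right plays $j$. Such a beam runs in the direction $(m_i+m_j)/2$, and is determined by its type and its line of cells.

In the standard beam, $K_1$ consists of three lines and $K_0$ of five, and $[p]\in K_0$ for each $p\in K_1$. The two lines
\[
\Z\times\{(-2,-1)\}\quad\text{and}\quad\Z\times\{(-1,-2)\}
\]
are clear. We call them the \emph{guards}. Each exit of $(k,0,0)$ off the track has $(k,-1,0)$ or $(k,0,-1)$ as a vertex. So (A3) holds at $(k,0,0)$ as soon as $G$ contains the two guard points with first coordinate $k$. Condition (A4) is immediate.

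We need two junctions. In each of them, the cell $[0,0,0]$ is called the \emph{hub}.

\paragraph{The $\vee$-fork.}
The solid consists of the points with at least two coordinates in $\{0,1\}$. The core consists of the three rays from $u=(0,0,0)$ in the negative axis directions and the three rays from $w=(1,1,1)$ in the positive ones. The track consists of the core and the cells with at most one nonzero label coordinate.

Three beams, of types $(1,2),(1,3),(1,4)$, enter at $u$. The track continues through the hub to $w$. There Left chooses among three leaving beams, of types $(2,1),(3,1),(4,1)$.

\paragraph{The $\wedge$-fork.}
The core consists of the whole $X$-axis and the nonnegative halves of the other two axes. The track consists of the core, the cells $[k,0,0]$, $[0,k,0]$, $[0,0,k]$ for $k\ge0$, and the cells $[-k,-1,-1]$ for $k\ge1$. The solid consists of the vertices of these cells, together with the ray $\{(0,-1,-k):k\ge2\}$, which we call the \emph{stay}.

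One beam, of type $(2,1)$, enters at the origin, and the track continues to the hub. There Right chooses among three leaving beams, of types $(1,2),(1,3),(1,4)$.

\begin{lemma}\label{lem:forks}
In either fork, the sets $C$, $K_0$ and $K_1$ are stable, every point of $K_1$ is a vertex of a cell of $K_0$, and \textnormal{(A4)} holds. If an exit of a track point is off the track, then it has a vertex at distance at most $1$ from a clear line parallel to an axis.
\end{lemma}

\begin{proof}
The exits of the hub are $(1,1,1)$ and the three unit vectors, and every other track cell lies in a beam. This gives (A4) in both forks.

\emph{The $\vee$-fork.} In $C$, the point $u$ satisfies (S3), the point $w$ satisfies (S2), and all other points satisfy (S1).

A point of $O$ lies in $K_1$ exactly when it has one coordinate $\le0$ and another $\ge1$. If it has a coordinate outside $\{0,1\}$, then (S1) holds along that axis. Otherwise it has a $0$ and a $1$, and (S1) holds along the remaining axis.

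Similarly, a cell lies in $K_0$ exactly when its label has at least two coordinates in $\{-1,0,1\}$, and has both a positive and a negative coordinate. If some coordinate has absolute value at least $2$, then (S1) holds along that axis. Otherwise the label has a $1$ and a $-1$, and (S1) holds along the remaining axis. Subtracting $1$ from each nonpositive coordinate of $p\in K_1$ gives the label of a cell of $K_0$ with vertex $p$.

A cell off the track has two nonzero label coordinates, and hence a vertex with two coordinates outside $\{0,1\}$. Move both of these one unit further from $\{0,1\}$. The line through the resulting point in the third direction is clear.

\emph{The $\wedge$-fork.} The core satisfies (S1) everywhere.

The set $K_1$ has two parts. The first consists of the nonnegative points with median coordinate $1$. Such a point satisfies (S1) if it has a coordinate $\ge2$, and (S2) otherwise. The second part consists of the stay and the three rays
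\[
X\le0,\qquad (Y,Z)\in\{(-1,0),(0,-1),(-1,-1)\}.
\]
Only their ends need checking. The points $(0,-1,0)$ and $(0,0,-1)$ satisfy (S3), since $(1,0,1)$, $(1,1,0)$ and $(0,-1,-1)$ lie in $K_1$. The point $(0,-1,-1)$ satisfies (S1) along $Z$, thanks to the stay.

The set $K_0$ also has two parts. The first consists of the cells whose label has minimum $\ge-1$ and median $1$. Again (S1) holds if some coordinate is $\ge2$, and (S2) holds otherwise. The second part consists of the five rays with labels
\[
X\le0,\qquad (Y,Z)\in\{(-2,0),(-2,-1),(-2,-2),(-1,-2),(0,-2)\},
\]
and the four rays with labels $X\in\{-1,0\}$, $Y\in\{-2,-1\}$, $Z\le-2$. The latter begin on the former, so only the five cells with $X=0$ in the display need checking. The cells $[0,-2,0]$ and $[0,0,-2]$ satisfy (S3), using $[1,-1,1]$ and $[1,1,-1]$ respectively. The cells $[0,-2,-1]$ and $[0,-2,-2]$ satisfy (S1) along $Z$, and $[0,-1,-2]$ satisfies it along $Y$.

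If $p$ is in the first part of $K_1$, then $[p]\in K_0$. If it is in the second, then $[p-m_1]\in K_0$.

Finally, $O$ lies in the union of the nonnegative and the nonpositive octants. So every line on which one coordinate is a constant $\ge2$ and another is a constant $\le-2$ is clear. A cell that touches the core and lies in one of these octants belongs to the track. Any other cell has a vertex with one coordinate $\ge1$ and another $\le-1$, and this vertex is within distance $1$ of such a line.
\end{proof}

\subsection{Assembling an arena}

A \emph{layout} is a finite collection of translated forks, in which the $\vee$-forks may also have their moves permuted. Some leaving beams are identified with entering beams of other forks. These beams are called \emph{used}, and they run only between their two forks. We require the following.
\begin{itemize}
\item Every $\vee$-fork has a used leaving beam, and all leaving beams of $\wedge$-forks are used.
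\item Each fork has an \emph{anchor}, a point within distance $1$ of the label of its hub. Anchors have $X$ and $Y$ divisible by $100$, and are at least $100$ apart.
\item A used beam stays at distance at least $50$ from the anchors of other forks, and from the used beams that share no fork with it.
\end{itemize}

\begin{lemma}\label{lem:assemble}
Every layout extends to an arena whose track consists of the used beams and the central parts of the forks. At distance greater than $30$ from the anchors, the sets $O,C,G$ consist only of the used beams, their guards, and vertical lines, called \emph{pillars}, that are at distance at least $5$ from one another and from the beams.
\end{lemma}

\begin{proof}
For an anchor $o$, let $Q_r=o+[-r,r]^3$. The \emph{frame} of $Q_r$ consists of its twelve edges, with the four vertical ones extended to full lines. For each fork we make three additions.
\begin{enumerate}
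\item Add the frame of $Q_{20}$ to $O$, and the frames of $Q_{10}$ and $Q_{30}$ to $G$.
\item Cut off the solid of each unused beam, and the stay, at a face of $Q_{20}$. In this face, add to $O$ a strip three points wide that joins two opposite edges and is centred on the core, or on the stay. Let the core continue to the face of $Q_{30}$. In that face, add to $G$ a segment that passes through the end of the core and joins two opposite edges. Let $C'$ consist of the cores of the unused leaving beams, without their initial points $w$.
\item Add to $G$ every clear intersection of $Q_{10}$ with a line parallel to an axis. Also add the guards of each used beam, between the cubes $Q_{10}$ of its two forks.
\end{enumerate}
A face carrying a strip is crossed by no used beam. The beams run within distance $3$ of axis-parallel lines through anchors, and the strips and added segments run within distance $4$ of the midlines of their faces. Hence $G$ is clear and the pillars are spaced as claimed.

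Consider a cross-section of $Q_{10}$ parallel to a face, at distance at least $5$ from $o$. Its points that are not clear form a rectangle, possibly empty. Each of its clear points therefore lies on a clear segment spanning the cross-section, and so belongs to $G$. In particular, the ends of all segments added in step 3 lie in $G$. A point in the interior of a face lies inside such a segment, an interior point of an edge lies inside that edge, and the vertices of the cubes lie inside pillars. Thus $G$ satisfies (S1) everywhere.

The cores of the unused beams end in $G$, so $C\cup G$ is stable by Lemma~\ref{lem:forks}. In standard coordinates, a segment of $C'$ begins at $(2,1,1)$. This point satisfies (S2) in $C'\cup G_2$, since $(2,2,1)$ and $(2,1,2)$ are at distance $1$ from clear lines. Hence $C'\cup G_2$ is stable.

Next consider $K_1$. The lines of an unused beam, and the stay, end in a strip. Points in the two outer rows of a strip satisfy (S1) along the strip, except at its ends, which lie on the frame. Points in the middle row satisfy (S1) across the strip. The frame satisfies (S1), and the rest of $K_1$ is covered by Lemma~\ref{lem:forks}.

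The cells touching a strip form two slabs of four rows each, and only cells in the two middle rows can touch the core. So near the core the outer rows of $K_0$ satisfy (S1) along the strip, and the middle rows satisfy it across the strip. The five lines of $K_0$ along an unused beam end in these slabs. A cell of $K_0$ at distance at least $2$ from $C$ is supported because its vertex in $K_1$ is: translate the cell by the same vectors. Every added point of $K_1$ is a vertex of a cell of $K_0$. This proves (A1).

For track points within distance $4$ of an anchor, (A3) follows from Lemma~\ref{lem:forks} and step 3. The only additional exits off the track are the first cells of unused leaving beams, and these have a vertex in $C'$. For all other track points, (A3) follows from the guards. Condition (A4) is unaffected by the additions.
\end{proof}

\subsection{Networks}

A \emph{network} is a finite digraph, with parallel arcs allowed, whose nodes are labelled $\vee$ or $\wedge$. A $\vee$-node has at most three incoming arcs and between one and three outgoing arcs. A $\wedge$-node has at most one incoming arc and exactly three outgoing arcs.

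An arena \emph{realizes} a network with \emph{weights} $(\alpha_e,\beta_e)$ if the following hold. Each $\vee$-node is a point of the track and each $\wedge$-node is a cell. The track branches only at nodes, and its directed paths from one node to the next correspond to the arcs. Along the path of the arc $e$, Left plays move $4$ exactly $\alpha_e$ times and Right plays it exactly $\beta_e$ times. In particular, the clock drops by $\alpha_e+\beta_e$ along $e$.

\begin{lemma}\label{lem:route}
Given a network, one can compute in polynomial time a positive integer $\kappa$ and an arena, both of polynomial size, that realizes it with all weights equal to $\kappa$. Any weight can then be increased by any integer $k\ge0$, independently of the others. This is done by lengthening two vertical beams by $k$ and raising the forks above them by $k$.
\end{lemma}

\begin{proof}
A $\vee$-fork with one used entering beam and one used leaving beam converts type $(i,j)$ into $(i',i)$, for any $i'\ne i$. When $i'=j$, it keeps the direction and exchanges the roles of the players. We call this a \emph{switch}. Two directions are perpendicular exactly when their pairs of moves have one move in common. So a beam can be turned into any perpendicular direction, after a switch if necessary. Consequently, a path in the grid $100\Z^3$ with sufficiently long straight stretches can be followed by beams, with prescribed types at its ends and in the middle of each stretch.

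Place the forks of the nodes far apart on this grid. Lead each of their used beams to a vertical grid line of its own, and make the connection for each arc in a horizontal plane of its own. Insert two \emph{hairpins} into each connection. A hairpin rises above all these planes, runs horizontally, and comes back down. Choose the hairpins so that their vertical projections are disjoint. This gives disjoint grid paths of polynomial size.

The entering beam of a $\wedge$-fork is displaced by $(0,-1,-1)$ from the line through its hub. To accommodate this, let the path end, after its hairpins, with stretches parallel to $Y$, $Z$ and $X$. Displace the last stretch by $(0,-1,-1)$ and the previous one by $(0,-1,0)$. We now have a layout, and we apply Lemma~\ref{lem:assemble}.

Give the rising beam of the first hairpin type $(4,1)$, and that of the second type $(1,4)$. Descending beams use only moves $2$ and $3$. Raising the top of the first hairpin by $k$ therefore adds $k$ to $\alpha_e$ and leaves $\beta_e$ unchanged, and the second hairpin does the same for $\beta_e$. The result is still a layout. Let $\kappa$ be the largest weight, and raise all the others to $\kappa$.
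\end{proof}

Note for later use that the hubs of a hairpin have labels with $X$ and $Y$ divisible by $100$.

\subsection{Clocked circuits}\label{sec:clock}

A \emph{clocked circuit} is a Boolean circuit that is evaluated once in every step $j$, and whose inputs are outputs of earlier steps. Carrying each signal along with its negation makes it monotone \cite{Gold}. Direct an arc from each gate to its arguments, and a \emph{feedback arc} from each input to the output it reads. Repeating arcs and inserting $\vee$-nodes with one outgoing arc turns this into a network of polynomial size. We take the outputs to be $\vee$-nodes.

Number the nodes by $r(v)\in\{1,\dots,\rho\}$, so that $r$ increases along feedback arcs and decreases along all others. Put $\tau=2\kappa\rho$. Give an arc $v\to v'$ the weights
\begin{equation}\label{eq:weights}
\alpha=\beta=\begin{cases}
\kappa\,(\rho+r(v)-r(v'))&\text{for a feedback arc,}\\
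\kappa\,(r(v)-r(v'))&\text{otherwise.}
\end{cases}
\end{equation}
These lie between $\kappa$ and $\tau/2-1$. We represent \emph{node $v$ at step $j$} by the position over $v$ with clock $j\tau+2\kappa r(v)$. An ordinary arc then leads to a node of the same step, and a feedback arc leads to a node of the previous step. Adding $\ell\tau$ to one weight of a feedback arc makes it reach $\ell$ steps further back.

The positions on the paths leaving these node positions are called \emph{scheduled}. If play is confined to the track, then the statement ``Left wins'' is combined by $\vee$ at $\vee$-nodes and by $\wedge$ at $\wedge$-nodes. It thus obeys the recursion of the circuit.

\section{The complexity of LCTR in five dimensions}\label{sec:five}

We first describe a circuit with very long feedback arcs. We then find a board with few corners on which these arcs fit.

\subsection{The circuit}

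Fix a one-tape Turing machine running in exponential time, and an input word $\omega$. Let $\Lambda=2^{q(|\omega|)}$ comfortably exceed its running time, for a suitable polynomial $q$. Write the computation tableau row after row, in delimited rows of length $\Lambda+1$. Each symbol after the first row is a fixed function of the symbols $\Lambda$, $\Lambda+1$ and $\Lambda+2$ places earlier. The tableau is therefore produced by a clocked circuit of polynomial size,
\[
\xi_0=0,\qquad \xi_j=F(\xi_{j-1},\xi_{j-\Lambda}).
\]
The string $\xi_j$ holds a step counter, the current symbol, the last two symbols read from the second argument, and an acceptance bit. The circuit waits for $2\Lambda$ steps, writes the first row using $\omega$ and the counter, and then writes the later rows. At step $j^*=(\Lambda+2)^2$, the acceptance bit gives the answer.

The second argument is not needed for $j<2\Lambda$. We let each of its signals enter through a $\wedge$-node. One arc of this node is a \emph{long} feedback arc, and the other two read an output of step $j-1$ that is false whenever $j<2\Lambda$.

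Realize the network with the weights \eqref{eq:weights}. Choose a polynomially bounded $h\ge\max(100,\tau)$ such that the track and the safe set lie in $|X\pm Y|\le h-10$, and, apart from the parts along pillars, in $|Z|\le h-10$. Then add $2L=(\Lambda-1)\tau$ to the weight $\alpha$ of every long arc. This lifts the tops of some hairpins into the slab $|Z-2L|\le h-10$. Outside the two slabs, $\Pi$ consists of vertical lines. Put $n=100h$. As $h$ is polynomial in $|\omega|$, we may assume that $\Lambda>2n$.

\subsection{The board}

For $x\in\Z^5$ put
\[
a=x_4-x_1,\qquad b=x_3-x_2,\qquad s=x_1+x_4+x_5,\qquad s'=x_2+x_3+x_5.
\]
Then $a=X+Y$, $b=X-Y$, $2Z=s'-s$, and $|x|=s+s'-z$. The \emph{up moves} $1,4$ change $a$ by $\pm1$ and lower $s$. The \emph{down moves} $2,3$ change $b$ by $\pm1$ and lower $s'$. Move $5$ lowers both $s$ and $s'$.

Let $\sigma=2h$ and $\sigma'=2h+1$, and define
\[
B=\{x:\ \text{all }x_i\ge-1,\ s\ge\sigma-1,\ s'\ge\sigma'-1\},\qquad
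W^+=B\cup\bigl(B+L(-1,1,1,-1,0)\bigr).
\]
The filter $W^+$ has polynomially many minimal elements, all of level at least $-5$. Define $W$ as in Lemma~\ref{lem:initial}. We only consider positions with $|a|,|b|\le h$ and $0\le z\le2$. For these, the inequalities $x_i\ge-1$ are redundant, and $x\in W$ holds exactly when $(s,s')$ lies in the union of two quadrants
\[
Q=\{s\ge\sigma,\ s'\ge\sigma'\}\cup\{s\ge\sigma-2L,\ s'\ge\sigma'+2L\}.
\]
Indeed, $W^+$ is given by $Q-(1,1)$, and move $5$ subtracts $(1,1)$.

Call $x$ \emph{deep} if $(s-5,s'-5)\in Q$. Every position of level at least $n$ with $|Z|\le h$ is deep, since it has $s,s'\ge49h$. The same holds for $|Z-2L|\le h$, using the second quadrant. A track position with clock $t\ge n$ is also deep, since it has $s\ge2t-h$ and $s'\ge2t-3h$.

The long vertical lines of $\Pi$ meet the boundary of $W$, where mirroring may be illegal. The next lemma repairs this.

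\begin{lemma}\label{lem:boundary}
There is a refuge $\Sigma\subseteq W_{\ge n}$, with membership decidable in polynomial time, for which all deep track positions of level at least $n$ are protected.
\end{lemma}

\begin{proof}
The positions of $W_{\ge n}$ at which up moves are illegal form two pieces,
\[
\{s=\sigma,\ s'<\sigma'+2L\}\quad\text{and}\quad\{s=\sigma-2L\}.
\]
The first lies between the two slabs and the second lies above them. On either piece, $a+z$ is even, move $5$ is illegal, and down moves stay in the piece as long as the level remains at least $n$.

Fix one piece. Near it, $\Pi$ is a union of vertical lines, described by a set $\Pi_0$ of triples $(a,b,z)$. Call a triple \emph{even} if $a+z$ is even. A \emph{demand} is an even triple that is reached from $\Pi_0$ by an up move or by move $5$. The \emph{neighbours} of $(a,b,z)$ are $(a,b\pm1,z)$. We construct a set $\Pi^*$ consisting of the even triples of $\Pi_0$ and one neighbour of every demand, such that no two members are neighbours.

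Colour a triple by the parity of $a+b+z$. The lines from $K_0$ and $K_1$ are odd in colour, and those from $C,G,G_1,G_2$ are even in colour. A neighbour of a demand has the colour of the line that created the demand, while two triples that are neighbours have different colours. So only different colours can conflict. Distinct pillars and beams are too far apart to interact, and the lines along a pillar all have one colour. It remains to consider one long beam.

Suppose the beam rises. Its cells have labels with $X,Y$ even, so its core has $a$ even. Move the core to $(a,b)=(0,0)$, and reflect if necessary. The lines in this cross-section are as follows.
\begin{center}
\begin{tabular}{c|l|l}
layer & odd colour & even colour\\ \hline
$0$ & $K_0$: $(1,\pm2),\ (2,\pm1),\ (3,0)$ & $C$: $(0,0)$;\quad $G$: $(-3,\pm1)$\\
$1$ & $K_1$: $(1,\pm1),\ (2,0)$ & $G_1$: lines with $a\le-2$\\
$2$ & none & $G_2$: lines with $a\le-1$
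\end{tabular}
\end{center}
The core is an even triple, so it creates no demand. The only row of even triples, with $a$ and $z$ fixed, in which both colours occur is $a=z=0$. It contains the core at $b=0$ and the demands $b=\pm2$. We choose their neighbours $b=\pm3$, and make all other choices arbitrarily.

Suppose the beam descends. The table then applies with $a$ and $b$ exchanged, so lines of odd colour have $b\ge1$ and lines of even colour have $b\le0$. For a demand created by the former choose the neighbour $b+1$, and for the latter choose $b-1$. A conflict would have to be between $b=0$ and $b=1$, hence between two members of $\Pi_0$. Lemma~\ref{lem:safe} excludes this.

The two pieces on which down moves are illegal are treated symmetrically, exchanging $a$ with $b$ and up with down. On these pieces $b+z$ is odd, because $\sigma'$ is odd. The core of a descending long beam has $b$ odd, so once again it creates no demand.

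Let $\Sigma$ consist of the positions of $W_{\ge n}$ over $\Pi$, together with the positions in each of the four pieces whose triple lies in the corresponding set $\Pi^*$. Consider a move from $\Sigma$ into $W_{>n}$. If it starts in a piece, it is mirrored within that piece. Otherwise it starts over $\Pi$, and we use the answer of Lemma~\ref{lem:safe}, mirroring along the vertical lines outside the slabs. There the answer is always an up move or a down move. Suppose it is illegal, say an up move. Then the opponent played an up move or move $5$, and arrived in a piece at a demand. We answer with a down move into $\Pi^*$.

No move joins two positions over $\Pi$. Any other move within $\Sigma$ would end in a piece, at a member of $\Pi^*$ that is a demand or a neighbour of a member. In both cases two members would be neighbours. Hence $\Sigma$ is a refuge. A deep position is more than two moves from every piece, so deep track positions are protected.
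\end{proof}

\subsection{The reduction}

\begin{theorem}\label{thm:five}
For every fixed $d\ge5$, deciding the winner of $d$-dimensional LCTR, given its corners in binary, is \EXP-complete. The same holds for Downright, and hence for misère LCTR. In particular, the Sprague-Grundy values of LCTR and Downright in these dimensions cannot be computed in polynomial time.
\end{theorem}

\begin{proof}
A position has at most exponentially many subpositions, so its value can be computed in exponential time.

For hardness in dimension five, consider the scheduled positions of steps $1,\dots,j^*$ that have level at least $n$. Omit those in the interior of a long arc that leaves a step $j<2\Lambda$. All the remaining ones are deep: they lie in the lower slab, or on a long arc where the clock is at least $\Lambda\tau\ge n$. The nodes of steps $0$ and $1$ have clock at most $2\tau$, and hence level less than $n$.

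Assign to each of these positions the truth value that the circuit gives to its node, or to the next node on its path. Let $A'$ consist of those of level $n$ at which the player to move should lose. These are the points with value false and the cells with value true. Put $A=\Sigma_n\cup A'$.

We claim that Left wins exactly at the positions with value true. At level $n$ this holds by the choice of $A$, with a forbidden position counted as a loss for the player who would move there. Above level $n$, we use induction. By Lemmas~\ref{lem:confine} and~\ref{lem:boundary}, only moves along the track matter, and these follow the recursion of the circuit. The one possible exception is a $\wedge$-node whose long arc was omitted. Its value is false, and Right wins there by taking one of the other two arcs.

So the acceptance output at step $j^*$ is an $\Npos$-position exactly when the machine accepts $\omega$. Its coordinates have polynomially many bits. Membership in $A'$ is decided by running the circuit for at most $n$ steps. By Lemma~\ref{lem:initial} and the remark after it, the corners of the resulting Downright and LCTR positions can be listed in polynomial time.

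To increase the dimension, append the coordinate $1$ to every corner in Downright, or the coordinate $2$ in LCTR. In the first case the new move is forbidden. In the second it loses, as the opponent repeats it and empties the diagram. The last assertion of the theorem follows from the time hierarchy theorem \cite{HS}.
\end{proof}

\section{One configuration of corners in six dimensions}\label{sec:six}

We now replace the long arcs by an unbounded tape. For $x\in\Z^6$, let the site, layer and clock be those of $(x_1,x_2,x_3,x_4+x_6,x_5)$. Moves $4$ and $6$ then have the same effect on the arena, but they change the \emph{offset} $y=x_4-x_6$ in opposite directions. Lemmas~\ref{lem:safe} and~\ref{lem:confine} apply unchanged.

Whenever the track calls for move $4$, the player to move may change $y$ by $+1$ or by $-1$. If $U\subseteq\Z$ is the set of offsets at which Left wins after this move, then the set before the move is
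\[
\delta U=(U-1)\cup(U+1)\quad\text{or}\quad \eta U=(U-1)\cap(U+1),
\]
according as Left or Right makes it. Let \emph{block $k$} consist of the integers in $[(k-\frac12)\tau,(k+\frac12)\tau)$.

\begin{lemma}\label{lem:blocks}
Let $U$ be a union of blocks. Let $\Phi$ be a composition, in any order, of $\alpha$ copies of $\delta$ and $\beta$ copies of $\eta$, where $\min(\alpha,\beta)\le\tau/2-1$. Then
\[
\Phi U=\begin{cases}
U&\text{if }\alpha=\beta,\\
(U-\tau)\cup U\cup(U+\tau)&\text{if }\alpha=\beta+\tau,\\
(U-\tau)\cap U\cap(U+\tau)&\text{if }\beta=\alpha+\tau.
\end{cases}
\]
\end{lemma}

\begin{proof}
Complementation exchanges $\delta$ and $\eta$, so we may assume that $\alpha\ge\beta$. Both operators are monotone, and $\delta\eta V\subseteq V\subseteq\eta\delta V$ for every $V$. Exchanging adjacent factors therefore gives
\[
\delta^\alpha\eta^\beta U\subseteq\Phi U\subseteq\eta^\beta\delta^\alpha U.
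\]
If all runs of a set have at least two elements, then $\delta$ extends each run by one at each end. Dually, if all gaps have at least two elements, then $\eta$ shortens each run by one at each end.

Let $V$ be the set of integers within distance $\alpha-\beta$ of $U$. This is the claimed union of blocks. The runs of $U$ have length at least $2\beta+2$, so $\delta^\alpha\eta^\beta U=V$. The set $\delta^\alpha U$ consists of the integers within distance $\beta$ of $V$, and the gaps of $V$ have length at least $2\beta+2$. Hence $\eta^\beta\delta^\alpha U=V$ as well.
\end{proof}

Consider a Turing machine that starts on a blank tape with squares $0,1,2,\dots$, where square $0$ carries an end marker. We regard some of its tape symbols as \emph{marked}.

\begin{theorem}\label{thm:six}
Let $M$ be such a machine, and let the game be LCTR or Downright. From $M$ one can compute a filter $I\subseteq\NN^6$ with finite complement, vectors $u,p,q\in\Z^6$, and an integer $j_0$ with the following property. For $j\ge j_0$ and $0\le k\le j$, the vector $u+jp+kq$ lies in $I$, and it is a $\Ppos$-position if and only if square $k$ is marked after $j$ steps of $M$.
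\end{theorem}

\begin{proof}
\emph{The circuit.} For $k\in\Z$ with $|k|\le j$, let $c_j(k)$ record the content of square $|k|$ after $j$ steps, the state of the head if it is there, and the residue of $|k|$ modulo $3$. For $|k|>j$ let $c_j(k)=\bot$. Then $c_{j+1}(k)$ is a function of $c_j(k)$ and the unordered set $\{c_j(k-1),c_j(k),c_j(k+1)\}$, because the residues tell the two neighbours apart.

Let $\xi_j(k)$ consist of the indicator vector of $c_{\lfloor j/2\rfloor}(k)$, a bit telling whether the square is marked, and the parity of $j$. For a fixed Boolean map $F$ and all $j\ge2$,
\[
\xi_j(k)=F\bigl(\xi_{j-1}(k),\ \xi_{j-2}(k-1)\vee\xi_{j-2}(k)\vee\xi_{j-2}(k+1)\bigr).
\]
Realize $F$ as in Section~\ref{sec:clock}. Add $\tau$ to $\alpha$ on the feedback arcs for the second argument, and add $\tau$ to $\beta$ on those for its negation.

To a node at step $j$, assign the union of the blocks $k$ for which that node is true in the computation of $\xi_j(k)$. Extend these sets backwards along the arcs, applying $\delta$ or $\eta$ at each occurrence of move $4$. By \eqref{eq:weights} and Lemma~\ref{lem:blocks}, the sets so obtained satisfy the recursion for ``Left wins'' on the track.

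We take $W^+=\{x:\text{all }x_i\ge-1\}$, so that $W=\NN^6$. On this board $|y|\le t$, and only one of moves $4$ and $6$ is legal when $|y|=t$. Along the arcs leaving step $j$ we have $t\ge(j-2)\tau$, while our sets are constant on each of the two half-lines $|y|\ge(j/2+4)\tau$. So for $j\ge14$ the missing option would have the same value as the legal one, and the recursion still holds.

\emph{The arena.} Choose $R$ so that all anchors satisfy $|Z|\le R-50$. Cut off the pillars of $O$ at heights $\pm R$, and add the planes $Z=\pm R$ to $O$. Cut off the pillars of $G$ at heights $\pm(R-2)$, and add the clear points of the planes $Z=\pm(R-2)$ to $G$. The latter planes have only isolated square holes. Hence all new points and all ends of pillars satisfy (S1). The new cells of $K_0$ are far from $C$, and are supported as in Lemma~\ref{lem:assemble}. We therefore still have an arena.

Outside a bounded set of sites, $\Pi$ now consists of finitely many horizontal planes in each layer. There an answer is specified only as ``any up move'' or ``any down move''. The numbers $x_1+x_4+x_6$ and $x_2+x_3$ differ by $2|Z|$, which is bounded. So both are positive at all large levels, and such an answer is legal. Over the bounded set, each of $x_1$, $x_2$, $x_3$ and $x_4+x_6$ is large at large levels, so the answers of Lemma~\ref{lem:safe} are legal there too. Thus, for a sufficiently large computable $n$, the positions of $W_{\ge n}$ over $\Pi$ form a refuge $\Sigma$, and all track positions in $W_{\ge n}$ are protected.

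\emph{The board.} Take $n$ so large that the scheduled positions of level at least $n$ belong to steps $j\ge14$. Let $A'$ consist of the scheduled positions of level $n$ in $W$ at which our sets declare the player to move to lose. Put $A=\Sigma_n\cup A'$. By Lemma~\ref{lem:confine} and induction on the level, our sets give the true outcomes of all scheduled positions above level $n$.

Consider the output ``the square is not marked'' at step $2j$ and offset $k\tau$. Left is to move there, so this is a $\Ppos$-position exactly when square $k$ is marked after $j$ steps. The position is $u+jp+kq$, where $u$ is constant and
\[
p=\tau\,(2,2,2,1,0,1),\qquad q=\tfrac\tau2\,(0,0,0,1,0,-1).
\]
For Downright take $I=W_{>n}\cup A$. For LCTR take the filter of Lemma~\ref{lem:initial}, and translate both it and $u$ by $(1,\dots,1)$.
\end{proof}

\begin{corollary}\label{cor:six}
The following hold for six-dimensional LCTR, and also for six-dimensional Downright.
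\begin{enumerate}
\item There is a fixed filter $I\subseteq\NN^6$ with finite complement for which deciding the outcome of $x\in I$, given in binary, is \EXP-complete.
\item For this filter there is an $\varepsilon>0$ such that no Turing machine decides the outcome in time $O(N^\varepsilon)$, where $N$ is the number of boxes in the diagram of $x$.
\item Given a filter with finite complement in $\NN^6$ and an arithmetic progression of positions in it, it is undecidable whether the progression contains a $\Ppos$-position.
\end{enumerate}
\end{corollary}

\begin{proof}
By padding and the time hierarchy theorem, there is an \EXP-complete binary language that is decidable in time $2^{O(\ell)}$ on words of length $\ell$, but not in time $O(2^\ell)$. Let $M$ examine all words in turn. It permanently marks square $k$ if the binary expansion of $k$ is $1\omega$ with $\omega$ in the language, and it makes no other marks. For some constant $\gamma$, square $k$ is settled within $(k+1)^\gamma$ steps. Theorem~\ref{thm:six}, with $j=j_0+(k+1)^\gamma$, reduces the language in polynomial time to the outcome of a position with $N\le2^{O(\ell)}$. This proves the first two statements.

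For the third, let $M$ permanently mark square $0$ when a given machine halts, and take $k=0$.
\end{proof}

Downright on such a filter is a lattice game in the sense of Guo and Miller \cite{GM1}. Its moves are the six unit vectors, and its defeated positions form the finite set $\NN^6\setminus I$. After Fink's counterexamples \cite{Fink}, they conjectured that at least every squarefree lattice game has an affine stratification \cite{GM2}. This means that its $\Ppos$-positions form a finite union of intersections of rational polyhedra with cosets of lattices. Membership in a fixed set of this form is decidable in polynomial time. The unit vectors form a squarefree rule set, so Corollary~\ref{cor:six} shows that the conjecture fails even for these moves, with a suitable finite set of defeated positions.

\section{Open Problems}\label{sec:open}

\paragraph{Dimensions three and four.}
With corners given in binary, the planar algorithm of \cite{GKM} runs in polynomial time, while Theorem~\ref{thm:five} rules this out from dimension five on. Our forks use the fifth coordinate in an essential way, since the cells of $K_0$ touch points of $G_2$ and must be kept in a different layer. Can the winner be found in polynomial time in dimension four?

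\paragraph{Values versus outcomes.}
A position has Sprague-Grundy value $1$ exactly when its sum with a Nim heap of size one is a $\Ppos$-position. That sum is a game with two layers. Is computing Sprague-Grundy values already hard in dimension four, or even three?

\paragraph{A fixed configuration in five dimensions.}
The corners in Theorem~\ref{thm:five} depend on the input. Is there a single filter in $\NN^5$ on which the outcome is \EXP-complete?

\end{document}
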